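# Spherical Outputs: The Price of the Symmetric Condition for Effective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric losses tolerate label noise but tend to underfit, and the symmetric condition itself is usually blamed. We determine how much of this underfitting is unavoidable. For $K\ge3$ classes that are linearly separable with margin $\gamma$, we study the cost of descent on a symmetric loss, optimized over all losses, output sets and proposal rules. This cost is
$$\gamma^{-\Theta(\log(1/\gamma)/\log K)}$$
for fixed $K$ and for $\log^2(1/\gamma)\le K\le\gamma^{-1/24}$. For intermediate $K$, the exponent is determined up to a factor $O(\log\log(1/\gamma))$. Thus every symmetric loss has a superpolynomial obstacle when there are few classes, and the obstacle disappears once $K\ge\gamma^{-\Omega(1)}$. Achieving symmetry through one-hot outputs is much worse: it costs $\exp(\Omega(\gamma^{-1/2}))$ for every $K$. Our upper bound instead lets the outputs move on the sphere through the one-hot vectors. The resulting stochastic gradient method approaches the Bayes risk under uniform label noise whose rate is unknown and may depend arbitrarily on the instance.

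## 1 Introduction

A standard route to noise-tolerant learning is to use a loss that satisfies the symmetric condition [1, 2]:
$$\sum_{k=1}^K L(z,k)=C\qquad\text{for every output } z.\tag{1.1}$$
Such losses, including the Mean Absolute Error (MAE), are hard to optimize in practice [3, 4]. Zhou et al. [5] observed that (1.1) can also be obtained by restricting the outputs to one-hot vectors. Wang et al. [6] introduced $\epsilon$-softmax to approximate this restriction with a controlled error. Like much of the literature, they attribute underfitting to the strictness of (1.1), and they seek robustness together with effective learning.

The theoretical support for this attribution comes from binary classification. Long and Servedio [7] showed that the unhinged loss [2] can fail on clean separable data. They asked for a good trade-off between robustness and accuracy, singling out symmetric losses and the multiclass setting. In Valiant's model of evolvability [8], Feldman [9] proved that 0–1 feedback cannot efficiently learn conjunctions to vanishing error, whereas descent on the quadratic loss learns all large-margin halfspaces.

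Binary lower bounds do not extend to all symmetric losses with $K\ge3$, because an unused third class can absorb the asymmetry of any binary loss. This leaves a basic question: *How effectively can the best symmetric loss learn, and are one-hot outputs the right way to obtain it?*

We answer this question for descent methods on margin-separable data. The method behind our upper bound keeps the output $h(\mathbf x)$ on a sphere and repeats three steps:

> **Step 1.** Use the current output to select a block of weights.
> **Step 2.** Move the output along the sphere by one stochastic gradient step in that block.
> **Step 3.** Normalize the output.

Our contributions are as follows:

- We prove that spherical outputs reach any excess risk under instance-dependent uniform noise. The time is quasi-polynomial for every $K\ge3$. For each $c>0$, it is polynomial when $K\ge\gamma^{-c}$ and the target risk is inverse polynomial.
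- We prove a matching lower bound for **every** symmetric loss. On some clean separable distribution, the best constant prediction has accuracy below $2/K$ and is an approximate local minimum.
- We prove that descent with one-hot outputs has exponential cost for every $K$.

## 2 Preliminary

**Problem Formulation.** Inputs satisfy $\mathbf x\in\mathbb R^d$ and $\|\mathbf x\|\le1$. A distribution of $(\mathbf x,y)$ has *margin* $\gamma\le1/2$ if there are $w_1,\dots,w_K$ with $\|w_i-w_j\|\le1$ such that, almost surely,
$$f_{yk}(\mathbf x)\ge\gamma\quad\text{for all }k\ne y,\qquad\text{where } f_{ij}(\mathbf x)=\langle w_i-w_j,\mathbf x\rangle .$$
A predictor $h$ maps inputs to an output set $\mathcal Z$, and a decoder $t:\mathcal Z\to[K]$ turns outputs into labels. The clean risk is $\mathcal R(h)=\mathbb E\,L(h(\mathbf x),y)$.

**Label Noise Model.** The observed label satisfies
$$\Pr(\tilde y=k\mid\mathbf x,y)=\rho(\mathbf x)\,\mathbb I(k=y)+\frac{1-\rho(\mathbf x)}{K},$$
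where $\rho(\mathbf x)\in[0,1]$ is unknown and arbitrary. Constant $\rho$ gives symmetric noise. We write $\widetilde{\mathcal R}$ for the noisy risk. The noisy 0–1 risk of $h$ exceeds the Bayes risk by
$$\mathrm{err}(h)=\mathbb E\big[\rho(\mathbf x)\,\mathbb I(t(h(\mathbf x))\ne y)\big].$$
If $\rho\ge\rho_0>0$, the clean error is at most $\mathrm{err}(h)/\rho_0$.

**Effective Learning.** We measure optimization difficulty in the spirit of monotone evolvability [8, 9].

**Definition 1 (Descent cost).** A *descent scheme* consists of an output set $\mathcal Z$, a decoder, a loss $L:\mathcal Z\times[K]\to[0,1]$, and a rule that proposes a random predictor $h'$ given only the current predictor $h$. Its *cost* is the infimum of $M\ge1$ such that
$$\Pr\big[\mathcal R(h')\le\mathcal R(h)-1/M\big]\ge1/M$$
for every margin-$\gamma$ distribution and every $h$ with clean error above $1/4$. Let $M^*(K,\gamma)$ be the infimum cost of a scheme satisfying (1.1), in the worst case over $d$.

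With cost $M$, accepting improving proposals reaches error $1/4$ after $O(M^2)$ proposals in expectation. The definition places no restriction on the architecture or on computation. We also state the matching bounds in terms of gradients.

## 3 Methodology and Theoretical Investigation

### 3.1 Robustness

Let $K\ge3$, and define
$$\mathbb S=\Big\{z\in\mathbb R^K:\sum_kz_k=0,\ \|z\|=1\Big\},\qquad L(z,k)=\frac{1-z_k}{2},\qquad t(z)=\arg\max_k|z_k| .$$
All ties are broken by a fixed rule. After translation and scaling, $\mathbb S$ is the sphere through the one-hot vectors. The loss is the multiclass unhinged loss [10] on normalized logits, which is a centered version of the cosine loss [11]. It satisfies (1.1) exactly.

For every bounded function $\psi(\mathbf x)\in\mathbb R^K$ whose coordinates sum to zero, the noise model gives
$$\mathbb E[\psi(\mathbf x)_{\tilde y}]=\mathbb E[\rho(\mathbf x)\psi(\mathbf x)_y].\tag{3.1}$$
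Hence noise only reweights the contribution of each instance to the gradient.

### 3.2 Gradient Analysis of Spherical Outputs

Fix $\varepsilon\in(0,1)$, and set
$$\delta=\frac{\varepsilon\gamma^2}{2K},\qquad\Lambda=\ln\frac2\delta,\qquad\lambda=\min\Big\{\frac12,\frac{32\Lambda}{K}\Big\},\qquad n=\Big\lceil\frac{\ln(1/\gamma)}{\ln(1/\lambda)}\Big\rceil,\qquad B=50K^5\Big(\frac3\gamma\Big)^{4n+1}.$$

**Tangent Directions.** For $z\in\mathbb S$, let $t=t(z)$, and let $b$ minimize $\mathrm{sign}(z_t)z_b$. For $j\notin\{t,b\}$, define
$$p_j=\frac{z_j-z_b}{z_t-z_b}\in[0,1],\qquad v_j=\frac{\mathbf e_j-p_j\mathbf e_t-(1-p_j)\mathbf e_b}{\max\{1-p_j,\,1/3\}} .$$
Each $v_j$ is orthogonal to $\mathbf 1$ and to $z$, and $\|v_j\|^2\le18$. Call $j$ *low* if $p_j\le2/3$. For a low class, put $r_j=p_j/(1-p_j)\le2$, so that
$$v_j=(1+r_j)\mathbf e_j-r_j\mathbf e_t-\mathbf e_b.\tag{3.2}$$

**The Gate.** Define $g(z)=(t,b,i,j)$, where $i$ and $j$ are low classes chosen by the first applicable rule:

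- (A) If $K<64\Lambda$, take any low class as $i=j$.
- (B) If some low class has $r_j\le\delta$, take it as $i=j$.
- (C) Otherwise, take $i\ne j$ with $r_i\le r_j\le(1+\lambda/2)r_i$.

Appendix B.1 shows that these choices exist.

**The Spherical Layer.** Let $\phi(\mathbf x)=(2^{-(a+1)/2}\mathbf x^{\otimes a})_{a=0}^{4n}$, so $\|\phi(\mathbf x)\|\le1$. For weights $W=(W_{g,k})$, define
$$J(\mathbf x,z)W=\sum_{k\notin\{t,b\}}\langle W_{g(z),k},\phi(\mathbf x)\rangle\,v_k,\qquad h_W(\mathbf x)=\frac{h(\mathbf x)+J(\mathbf x,h(\mathbf x))W}{\|h(\mathbf x)+J(\mathbf x,h(\mathbf x))W\|}.$$
The linear map $J$ has squared Frobenius norm at most $18K$. The gradient of $\widetilde{\mathcal R}(h_W)$ at $W=0$ is $-G(h)/2$, where
$$G(h)=\mathbb E\big[J(\mathbf x,h(\mathbf x))^\top\mathbf e_{\tilde y}\big].$$

The key fact is that a single direction improves every wrong output at once, while barely harming any correct output.

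**Lemma 1.** *For every margin-$\gamma$ distribution, there is $W^*$ with $\|W^*\|\le B$ such that, almost surely and for all $z\in\mathbb S$,*
$$(J(\mathbf x,z)W^*)_y\ \ge\ \mathbb I(t(z)\ne y)-\varepsilon .$$

**Theorem 1 (Effective Learning under the Symmetric Condition).** *The following hold for every $K\ge3$, every margin-$\gamma$ distribution and every noise function $\rho$.*

1. *Every predictor satisfies $\mathrm{err}(h)\le\varepsilon+B\|G(h)\|$.*
2. *Start from any constant $h_1$. On independent noisy examples, set $h_{s+1}=(h_s)_{W_s}$ with*
$$W_s=\frac{1}{9K\sqrt T}\,J(\mathbf x_s,h_s(\mathbf x_s))^\top\mathbf e_{\tilde y_s}.$$
*Then*
$$\frac1T\sum_{s=1}^T\mathbb E\,\mathrm{err}(h_s)\le\varepsilon+6B\sqrt K\,T^{-1/4},$$
*and training takes $O(T^2(d+n+K\log K))$ arithmetic operations.*
3. *Suppose $\mathrm{err}(h)\ge2\varepsilon$, and let $W$ have independent centered Gaussian entries with standard deviation $\varepsilon/(360KB)$. With probability at least $1/10$,*
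$$\widetilde{\mathcal R}(h_W)\le\widetilde{\mathcal R}(h)-\frac{\varepsilon^2}{1440KB^2}.$$

**Remark.** Since $n\le\lceil\log_2(1/\gamma)\rceil$, expected excess risk $2\varepsilon$ is always reached in time $\mathrm{poly}(d,K,1/\varepsilon)\,\gamma^{-O(\log(1/\gamma))}$. More classes reduce $n$, because they force two coordinates of the output to nearly coincide, as in rules (B) and (C).

### 3.3 Underfitting of Symmetric Losses

On clean data, cross entropy has a large gradient whenever it has a large error. Its derivative along the logit direction $(\langle w_k,\mathbf x\rangle)_k$ is $-\mathbb E\sum_k\mathrm{softmax}_k\cdot f_{yk}\le-\gamma\,\mathrm{err}/2$. No symmetric loss has a comparable guarantee for fixed $K$.

**Theorem 2 (Lower Bound for Every Symmetric Loss).** *Let $K\ge3$ and $\gamma\le K^{-24}$, and put*
$$\kappa=4\gamma^{\ln(1/\gamma)/(224\ln K)}.$$
*There is a random clean margin-$\gamma$ distribution $\mathcal D_u$, in dimension $\mathrm{poly}(1/\gamma)$, whose class probabilities are below $2/K$ and form an increasing arithmetic progression. Its risk $\mathcal R_u$ has the following properties for every symmetric loss $L$.*

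1. *Suppose $L$ takes values in $[0,1]$, and $z^*$ minimizes $\sum_kkL(z,k)$ to within $\iota\ge0$. Then every fixed predictor $h$ satisfies*
$$\mathbb E_u\big[(\mathcal R_u(z^*)-\mathcal R_u(h)-\iota)_+^2\big]\le\kappa^2.$$
2. *Suppose $z^*$ is an exact minimizer, and $h_\theta$ is any model with $h_{\theta_0}\equiv z^*$. Assume each $\theta\mapsto L(h_\theta(\mathbf x),k)$ is twice differentiable at $\theta_0$, with gradient norm at most $G_1$ and Hessian Frobenius norm at most $G_2$. Then, at $\theta_0$,*
$$\mathbb E_u\|\nabla\mathcal R_u\|^2\le\kappa^2G_1^2,\qquad\mathbb E_u\big[(-\lambda_{\min}(\nabla^2\mathcal R_u))_+^2\big]\le\kappa^2G_2^2 .$$

By (1.1) and the form of the class probabilities, an exact minimizer $z^*$ is a best constant prediction. The obstacle therefore appears when the model has learned the class frequencies and nothing else.

For outputs near one-hot vectors, the obstacle is far larger.

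**Theorem 3 (Lower Bound for One-Hot Outputs).** *Let $K\ge2$ and $\gamma\le1/16$. Let $\mathcal Z$ be a subset of the simplex containing the one-hot vectors, decoded by $\arg\max$. Suppose $|L(z,k)-(c_0-c_1z_k)|\le\delta_0$ on $\mathcal Z$ for constants $c_0$ and $c_1\in[0,1]$. Then every descent scheme using $L$ has cost at least*
$$\tfrac14\min\big\{1/\delta_0,\ 2^{1/(18\sqrt\gamma)}\big\}.$$

We have $\delta_0=0$ for rescaled MAE. We also have $\delta_0=0$ for one-hot outputs with any permutation-invariant loss that prefers the correct label. On the $\epsilon$-relaxation of [6], $\delta_0\to0$ as $\epsilon\to0$ whenever such a loss is continuous at the one-hot vectors.

### 3.4 The Best Trade-off between Robustness and Effective Learning

**Theorem 4 (The Price of the Symmetric Condition).** *For $K\ge3$ and an absolute constant $C$,*
$$M^*(K,\gamma)\le K^C\,\gamma^{-C\left(1+\frac{\ln(1/\gamma)}{\ln(2+K/\ln(K/\gamma))}\right)}.$$
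*If $\gamma\le K^{-24}$, then*
$$M^*(K,\gamma)\ge\tfrac14\,\gamma^{-\frac{\ln(1/\gamma)}{336\ln K}}.$$

Table 1 lists the consequences as $\gamma\to0$.

*Table 1: Descent cost under the symmetric condition.*

| Number of classes | Best symmetric scheme | One-hot outputs |
|---|---|---|
| Fixed $K\ge3$ | $\gamma^{-\Theta(\log(1/\gamma))}$ | $\exp(\Omega(\gamma^{-1/2}))$ |
| $\log^2(1/\gamma)\le K\le\gamma^{-1/24}$ | $\gamma^{-\Theta(\log(1/\gamma)/\log K)}$ | $\exp(\Omega(\gamma^{-1/2}))$ |
| $K\ge\gamma^{-c}$, fixed $c>0$ | $\mathrm{poly}(K)$ | $\exp(\Omega(\gamma^{-1/2}))$ |

## 4 Conclusion

The symmetric condition does obstruct descent, but its unavoidable cost is only quasi-polynomial, and the exponent decreases with the number of classes. The exponential cost of one-hot outputs comes from the choice of output set. Spherical outputs keep exact symmetry and attain the optimal exponent in the ranges of Table 1.

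## References

[1] A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

[2] B. van Rooyen, A. Menon, R. Williamson. Learning with symmetric label noise: The importance of being unhinged. NeurIPS, 2015.

[3] Z. Zhang, M. Sabuncu. Generalized cross entropy loss for training deep neural networks with noisy labels. NeurIPS, 2018.

[4] X. Ma et al. Normalized loss functions for deep learning with noisy labels. ICML, 2020.

[5] X. Zhou et al. Learning with noisy labels via sparse regularization. ICCV, 2021.

[6] J. Wang, X. Zhou, D. Zhai, J. Jiang, X. Ji, X. Liu. $\epsilon$-Softmax: Approximating one-hot vectors for mitigating label noise. NeurIPS, 2024. arXiv:2508.02387.

[7] P. Long, R. Servedio. The perils of being unhinged. arXiv:2112.04590.

[8] L. Valiant. Evolvability. JACM, 2009.

[9] V. Feldman. Distribution-independent evolvability of linear threshold functions. COLT, 2011.

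[10] A. Lemire Paquin, B. Chaib-Draa, P. Giguère. Symmetrization of loss functions for robust training of neural networks in the presence of noisy labels. arXiv:2605.20347.

[11] B. Barz, J. Denzler. Deep learning on small datasets without pre-training using cosine loss. WACV, 2020.

[12] I. Diakonikolas, M. Ma, L. Ren, C. Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

[13] D. Newman. Rational approximation to $|x|$. Michigan Math. J., 1964.

[14] R. Beigel, N. Reingold, D. Spielman. PP is closed under intersection. JCSS, 1995.

[15] A. Klivans, R. Servedio. Learning intersections of halfspaces with a margin. JCSS, 2008.

[16] A. Beygelzimer et al. Bandit multiclass linear classification: Efficient algorithms for the separable case. ICML, 2019.

[17] Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.

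[18] A. Nitanda, T. Suzuki. Functional gradient boosting based on residual network perception. ICML, 2018.

[19] M. Minsky, S. Papert. *Perceptrons*. MIT Press, 1969.

[20] A. Sherstov. The pattern matrix method. SIAM J. Comput., 2011.

## A Limitation and Discussion

Our lower bounds concern descent and approximate local minima. They do not cover algorithms that exploit non-improving proposals or unlabeled data. The practical loss $\mathrm{CE}_\epsilon$+MAE of [6] is neither symmetric nor bounded, so they do not apply to it directly. For unbounded $K$ below $\log^2(1/\gamma)$, a factor $O(\log\log(1/\gamma))$ remains between the exponents.

The upper bound concerns uniform flips. For general clean-label-dominant transition matrices, superpolynomial statistical query lower bounds are known without a margin assumption [12]. Our constants are not intended for practice, and we report no experiments.

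**Comparing with Earlier Techniques.** The polynomials in Lemma 1 are Newman's [13], and case (A) combines them as in [14]. Such constructions give kernels for intersections of halfspaces [15] and for multiclass margins [16], with exponents that grow with the number of halfspaces or classes. Our gate needs only three or four classes in each nonlinear correction, and case (C) makes the exponent decrease with $K$.

Corrections that depend on the current prediction appear in multicalibration [17], and adding one layer per gradient step appears in [18]. The lower bound uses separated scales in the tradition of [19], followed by a Fourier argument of the pattern-matrix type [20].

## B Proof of Theorems

### B.1 Proof of Lemma 1

**The gate exists.** Since $\sum_kz_k=0$, the entries $z_t$ and $z_b$ have opposite signs, and
$$\sum_{j\notin\{t,b\}}p_j=\frac{K|z_b|}{|z_t|+|z_b|}-1\le\frac{K-2}2 .$$
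Thus more than $(K-2)/4$ classes are low. In case (C), the numbers $\ln r_j$ lie in an interval of length $\Lambda$, and they have at least $K/8$ consecutive gaps. One gap is at most $8\Lambda/K=\lambda/4$. This suffices because $e^{\lambda/4}\le1+\lambda/2$.

**Polynomials.** Define
$$V(s)=\prod_{l=0}^{n-1}(1+s/\lambda^l)^2,\qquad U(s)=V(-s),\qquad S=U+V\ge1 .$$
Let $s\in[\gamma,1]$. Each factor of $V(s)$ is at least the corresponding factor of $U(s)$. Since $\lambda^n\le\gamma$, some $l<n$ has $s/\lambda^l\in[\lambda,1]$. Hence $U(s)\le\big(\frac{1-\lambda}{1+\lambda}\big)^2V(s)$, which gives
$$\frac{V(s)-U(s)}{S(s)}\ge\frac{2\lambda}{1+\lambda^2}\ge\lambda.\tag{B.1}$$

**Improving class $b$.** For each gate, we construct a combination $\psi^0$ of the $v_k$, with coefficients depending only on the gate and $\mathbf x$, such that
$$\psi^0_y\ge1\ \text{ if }y=b,\qquad\psi^0_y\ge-\delta/\gamma\ \text{ if }y=t,\qquad\psi^0_y\ge0\ \text{ otherwise}.\tag{B.2}$$
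In every case, $\psi^0$ vanishes outside the coordinates $\{t,b,i,j\}$.

*Case (A).* Here $\lambda=1/2$. By (B.1), $U/S\le1/10$ on $[\gamma,1]$ and $U/S\ge9/10$ on $[-1,-\gamma]$. Take $\psi^0=Pv_j$ with the polynomial
$$P=2S(f_{jt})S(f_{jb})\Big(1-2\frac{U(f_{jt})}{S(f_{jt})}-2\frac{U(f_{jb})}{S(f_{jb})}\Big).$$
If $y=j$, both arguments are at least $\gamma$, so $P\ge0$. If $y\in\{t,b\}$, one argument is at most $-\gamma$, so $P\le-1$. Now (3.2) gives (B.2).

*Case (B).* Take $\psi^0=(f_{jb}/\gamma)v_j$. Then (B.2) follows from (3.2), $|f_{jb}|\le1$ and $r_j\le\delta$.

*Case (C).* Let $Q=2(V-U)/\lambda-S$, and take
$$\psi^0=Q(f_{ij})v_i+Q(-f_{ij})v_j .$$
By (B.1), $Q\ge S$ on $[\gamma,1]$. This handles $y\in\{i,j\}$. With $U,V,S$ evaluated at $f_{ij}$, the remaining coordinates are
$$\psi^0_b=2S\ge1,\qquad\psi^0_t=\frac{2(r_j-r_i)}{\lambda}(V-U)+(r_i+r_j)S\ge0 .$$
The last inequality uses $0\le2(r_j-r_i)/\lambda\le r_i$ and $|V-U|\le S$.

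**Improving the other classes.** Let $\psi^1=\sum_{k\notin\{t,b\}}(f_{kt}/\gamma)v_k$.

- If $y\notin\{t,b\}$, then $\psi^1_y\ge1$.
- If $y=t$, then $\psi^1_y\ge0$, because $f_{kt}$ and $(v_k)_t$ are both nonpositive.
- If $y=b$, then $\psi^1_y\ge-K/\gamma$, because $|(v_k)_b|\le1$.

Since $2K\delta/\gamma^2=\varepsilon$, the vector $\psi^1+(2K/\gamma)\psi^0$ satisfies the inequality in the lemma.

**The norm.** Since $\lambda^{n-1}\ge\gamma$, the coefficients of each of $U$ and $V$ have absolute sum at most $(2/\gamma)^{2n}$. Thus the coefficient of each $v_k$ above is a polynomial in the $f_{ij}$ of degree at most $4n$, with absolute coefficient sum at most $49K^2(2/\gamma)^{4n}/\gamma$.

A monomial of degree $a$ in the $f_{ij}$ equals $\langle w,\phi(\mathbf x)\rangle$ for some $\|w\|\le2^{(a+1)/2}$. There are at most $K^5$ blocks $W_{g,k}$. These bounds give $\|W^*\|\le B$. ∎

### B.2 Proof of Theorem 1

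By (3.1) and Lemma 1, $\langle G(h),W^*\rangle\ge\mathrm{err}(h)-\varepsilon$. This proves part 1.

If $\psi\perp z$ and $\|z\|=1$, normalizing $z+\psi$ moves it by $\sqrt{1+\|\psi\|^2}-1\le\|\psi\|^2/2$. Therefore $F(h)=1-2\widetilde{\mathcal R}(h)\in[-1,1]$ satisfies
$$F(h_W)\ge F(h)+\langle G(h),W\rangle-\tfrac12\mathbb E_{\mathbf x}\|JW\|^2.\tag{B.3}$$

For part 2, put $\tau=1/(9K\sqrt T)$. Given the past, $W_s$ has mean $\tau G(h_s)$. Also, $\|JW_s\|\le18K\tau$ everywhere. Summing (B.3) yields
$$\frac1T\sum_{s=1}^T\mathbb E\|G(h_s)\|^2\le\frac2{\tau T}+162K^2\tau=\frac{36K}{\sqrt T}.$$
Part 1 and Jensen's inequality give the error bound. Evaluating one layer requires one sort, $O(K)$ further operations, and the kernel value $\sum_{a\le4n}2^{-a-1}\langle\mathbf x,\mathbf x_s\rangle^a$. This gives the running time.

For part 3, put $\tau=\varepsilon/(360KB)$. Part 1 gives $\|G(h)\|\ge\varepsilon/B$, so $\langle G(h),W\rangle\ge\tau\varepsilon/B$ with probability at least $0.15$. By Markov's inequality, $\mathbb E_{\mathbf x}\|JW\|^2\le360K\tau^2$ with probability at least $0.95$. When both events occur, (B.3) shows that $F$ increases by at least $\varepsilon^2/(720KB^2)$. ∎

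### B.3 Separable Classes with Collinear Moments

From now on, $n\ge0$ is a free degree parameter and $t$ is a class index. Write $|A|$ for the total mass of a measure $A$.

Call finitely supported nonnegative measures $A_1,\dots,A_k,\mu$ on $\mathbb R^m$ *$n$-matched* if $\sum_t|A_t|=1$, $\sum_tt|\mu|\le2$, and
$$\sum_t\int q_t\,dA_t=\int\sum_tt\,q_t\,d\mu\tag{B.4}$$
for all polynomials $q_1,\dots,q_k$ of degree at most $n$ with $\sum_tq_t=0$. Equivalently to (B.4), every difference $A_{t+1}-A_t$ has the same moments as $\mu$ up to degree $n$.

For $f\in\mathbb R^{K-1}$, define the scores $s_t(f)=\sum_{l<t}f_l$.

**Lemma 2.** *For $K\ge3$, there are $n$-matched measures $A_1,\dots,A_K,\mu$ on $[-K^{28n+3},K^{28n+3}]^{K-1}$ with $|A_1|>0$ and $|\mu|>0$, such that $s_t-s_k\ge1/2$ on the support of $A_t$ for every $k\ne t$.*

*Proof.* Let $m=K-1$ and $R=K^{14}$.

**Step 1: the points.** Fix a multi-index $\alpha\in\mathbb N^m$ with $\|\alpha\|_1\le n$. Within each set of coordinates sharing a value of $\alpha_l$, number the coordinates $1,2,\dots$ from left to right. Let $o_l$ be the exponent of $2$ in the number assigned to $l$. Set
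$$a_l=R^{2\alpha_l}8^{o_l},\qquad\text{noting that }1\le8^{o_l}\le K^3 .$$

In every interval of coordinates, the largest $a_l$ is at least twice the sum of the others. To see this, consider the coordinates in the interval with maximal $\alpha_l$. Their numbers are consecutive, so exactly one has the largest exponent $o$, and at most $2^{o-o'}$ have exponent $o'<o$. The latter contribute at most $\sum_{i\ge1}4^{-i}=1/3$ of the largest term. Coordinates with smaller $\alpha_l$ contribute at most a further fraction $K^4/R^2\le1/6$.

Build a decision tree with leaves $1,\dots,K$. The coordinate $l$ with the largest $a_l$ splits the classes into $\{t\le l\}$ and $\{t>l\}$, and we recurse on both sides. A sign vector $\sigma\in\{\pm1\}^m$ goes right at $l$ exactly when $\sigma_l=1$.

Suppose $\sigma$ reaches leaf $t$, and let $f=(\sigma_la_l)_l$. For $k\ne t$, the difference $s_t(f)-s_k(f)$ is a signed sum over the interval between $t$ and $k$. Its largest term comes from the node separating these leaves, and that term is positive. Hence $s_t(f)-s_k(f)\ge1/2$.

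Let $X_t$ consist of all these points for leaf $t$, over all $\alpha$ and $\sigma$. Let $X=\bigcup_tX_t$.

**Step 2: a coefficient bound.** Let $q(f)=\sum_\beta c_\beta f^\beta$ be an $\mathbb R^K$-valued polynomial of degree at most $n$ satisfying
$$\sum_tq_t=0,\qquad q_t\ge-1\text{ on }X_t,\qquad\sum_tt\,q_t\le1\text{ on }X.\tag{B.5}$$
We claim that
$$D:=\max_\beta\|c_\beta\|_\infty R^{\|\beta\|_2^2}\le8K^2.$$

Assume $D>0$. Let $\alpha$ attain the maximum, and use the magnitudes $a$ and the tree associated with $\alpha$. Put $H=\|c_\alpha\|_\infty a^\alpha\ge D$. For every $\beta$,
$$\frac{\|c_\beta\|_\infty a^\beta}{H}\le R^{-\|\beta-\alpha\|_2^2}K^{3\|\beta-\alpha\|_1}\le K^{-11\|\beta-\alpha\|_1}.$$
The sum of these ratios over $\beta\ne\alpha$ is at most
$$\Big(\frac{1+K^{-11}}{1-K^{-11}}\Big)^m-1\le4K^{-10}.$$
Write $c=c_\alpha/\|c_\alpha\|_\infty$ and $e=4K^{-10}+1/D$. Evaluating (B.5) at $(\sigma_la_l)_l$ and dividing by $H$ gives
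$$\sum_tc_t=0,\qquad\sigma^\alpha c_t\ge-e\ \text{ if $\sigma$ reaches }t,\qquad\sigma^\alpha\sum_tt\,c_t\le K^2e\ \text{ for all }\sigma .$$

Let $O=\{l:\alpha_l\text{ is odd}\}$. If $O$ is empty, the first two relations give $\|c\|_\infty\le Ke$.

Otherwise, $|\sum_ttc_t|\le K^2e$. If the path to $t$ misses a coordinate of $O$, flipping that sign shows that $|c_t|\le e$. If this happens for every $t$, then $\|c\|_\infty\le e$.

In the remaining case, $O$ lies on one path. Let $l$ be its deepest node. The paths containing $O$ are exactly those to leaves below $l$. There is a fixed sign $\chi$ such that $\sigma^\alpha=\chi$ on those leaves with $t>l$, and $\sigma^\alpha=-\chi$ on those with $t\le l$. Therefore all $K$ numbers
$$\chi\,(t-l-\tfrac12)\,c_t$$
are at least $-Ke$, and their sum is at most $K^2e$. Each has absolute value at most $2K^2e$, so $\|c\|_\infty\le4K^2e$.

In every case, $1\le4K^2e=16K^{-8}+4K^2/D$. This proves the claim.

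**Step 3: duality.** Choose $f^{(t)}\in X_t$ arising from $\alpha=0$. On the space of polynomials $q$ of degree at most $n$ with $\sum_tq_t=0$, define
$$\Phi(q)=\sum_tt\,\big(q_t(f^{(t)})-q_t(f^{(1)})\big).$$
Constant terms cancel, and the chosen points have coordinates of magnitude at most $K^3$. Step 2 therefore shows that (B.5) implies
$$|\Phi(q)|\le2K^2\cdot8K^2\cdot4K^{-10}\le1 .$$

Consider the zero functional, the functionals $q\mapsto q_t(f)$ for $f\in X_t$, and the functionals $q\mapsto-\sum_ttq_t(f)$ for $f\in X$. Their convex hull contains $-\Phi$. Otherwise, strict separation would give a polynomial satisfying (B.5) with $\Phi(q)>1$.

The weights of this convex combination give nonnegative measures $\nu_t$ on $X_t$ and $\nu_0$ on $X$, with total mass at most $1$, such that
$$A_t=t\,\delta_{f^{(t)}}+\nu_t,\qquad\mu=\delta_{f^{(1)}}+\nu_0$$
satisfy (B.4). Dividing by $\sum_t|A_t|\ge K(K+1)/2$ completes the proof. ∎

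### B.4 From Moments to Arbitrary Predictors

Take $n$-matched measures on $[-\omega,\omega]^m$ with $\omega<1$, and fix $\zeta>0$. Let $u$ be uniform on $\{\pm1\}^{m\times N}$. Let $P_{f,u}$ be the law of $\xi\in\{\pm1\}^{m\times N}$ with independent entries of means $f_lu_{li}$.

Define $\mathcal D_u$ as follows. Draw $(y,f)$ with $\Pr(y=t,\ f\in\cdot)=A_t(\cdot)$. Then draw $\xi\sim P_{f,u}$ conditioned on
$$\Big|\frac1N\sum_iu_{li}\xi_{li}-f_l\Big|\le\zeta\quad\text{for all }l,\tag{B.6}$$
and set $\mathbf x=\xi/\sqrt{mN}$. Choose the least $N$ with $4me^{-N\zeta^2/2}\le\omega^{n+1}$. Finally, put $\mu_u=\int P_{f,u}\,d\mu(f)$.

**Lemma 3.** *Let $g(\xi,t)$ take values in the unit ball of a Euclidean space, with $\sum_tg(\xi,t)=0$. Then*
$$\mathbb E_{\mathcal D_u}\,g(\xi,y)=\int\sum_tt\,g(\xi,t)\,d\mu_u+\Delta(u),\qquad\big(\mathbb E_u\|\Delta(u)\|^2\big)^{1/2}\le4\omega^{n+1}.$$

*Proof.* By Hoeffding's inequality, removing the conditioning changes the expectation by at most $\omega^{n+1}$. The Fourier expansion of $g(\cdot,t)$ gives
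$$\mathbb E_{P_{f,u}}g(\xi,t)=\sum_{I\subseteq[m]\times[N]}\hat g_t(I)\prod_{(l,i)\in I}u_{li}f_l .$$
For each $u$, the terms with $|I|\le n$ form polynomials in $f$ whose sum over $t$ is zero. By (B.4), they contribute nothing to $\Delta(u)$.

For fixed $f$ and $t$, orthogonality of the characters of $u$ and Parseval's identity bound the $L^2(u)$ norm of the remaining terms by $\omega^{n+1}$. These terms are integrated against measures of total mass $\sum_t(|A_t|+t|\mu|)\le3$. Minkowski's inequality completes the proof. ∎

### B.5 Proof of Theorem 2

Let $\ell=\ln(1/\gamma)/\ln K\ge24$ and $n=\lfloor(\ell-12)/56\rfloor$. Then $K^{28n+6}\le\gamma^{-1/2}$ and $n+1\ge\ell/112$.

Multiply the points of Lemma 2 by $c=\sqrt\gamma/K^{28n+3}$. Apply Appendix B.4 with $m=K-1$, $\omega=\sqrt\gamma$ and $\zeta=c/(4m)$. The dimension is $\mathrm{poly}(1/\gamma)$, and $4\omega^{n+1}\le\kappa$.

Let $w_t$ have entries $\mathbb I(l<t)\,u_{li}/\sqrt{mN}$. Then $\|w_i-w_j\|\le1$. By (B.6),
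$$\langle w_y-w_k,\mathbf x\rangle\ge\frac{c/2-m\zeta}{m}=\frac{c}{4m}\ge\gamma\qquad(k\ne y).$$
The degree-zero case of (B.4) gives $|A_{t+1}|-|A_t|=|\mu|>0$. Since $|A_1|+|A_K|=2/K$ and $|A_1|>0$, every class has probability below $2/K$.

For part 1, apply Lemma 3 to $g=L(h(\mathbf x),t)-L(z^*,t)$. Its sum over $t$ vanishes by (1.1). We have $\sum_ttg\ge-\iota$ pointwise, and $|\mu_u|\le1$. Hence
$$\mathcal R_u(z^*)-\mathcal R_u(h)-\iota\le|\Delta(u)| .$$

For part 2, the point $\theta_0$ minimizes $\sum_ttL(h_\theta(\mathbf x),t)$ for every $\mathbf x$. The gradient of this sum is therefore zero, and its Hessian is positive semidefinite. Apply Lemma 3 to the per-example gradient divided by $G_1$, and to the per-example Hessian divided by $G_2$. Both sum to zero over $t$ by (1.1). The integral term is zero in the first application and positive semidefinite in the second. ∎

### B.6 Proof of Theorem 3

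Let $n=\lfloor1/(12\sqrt\gamma)\rfloor$. If $n=0$, the claimed bound is below $1$, so assume $n\ge1$.

Let $a_0,\dots,a_n$ be the Chebyshev extremal points of $[4\gamma,1/2]$. Lagrange interpolation gives $q(-4\gamma)=\sum_i\beta_iq(a_i)$ for every polynomial $q$ of degree at most $n$. The weights $\beta_i$ sum to $1$ and alternate in sign. Applying the formula to the Chebyshev polynomial of the interval gives
$$\sum_i|\beta_i|\le T_n(1+64\gamma)\le\cosh(n\sqrt{128\gamma})<2 .$$
Set
$$A_1=\delta_{-4\gamma},\qquad A_2=\sum_i(\beta_i)_+\delta_{a_i},\qquad\mu=\sum_i(-\beta_i)_+\delta_{a_i},$$
and divide all three by $|A_1|+|A_2|\in[2,5/2]$. These measures are $n$-matched, and class 1 has probability at least $2/5$.

Apply Appendix B.4 with $m=1$, $\omega=1/2$ and $\zeta=2\gamma$. The vectors $w_2=-w_1=u/(2\sqrt N)$, with $w_k=0$ for $k>2$, give margin $\gamma$.

The predictor $h\equiv\mathbf e_2$ has error at least $2/5$. For any candidate $h'$, put $g(\xi,1)=h'(\mathbf x)_1$ and $g(\xi,2)=-h'(\mathbf x)_1$. Then $h'(\mathbf x)_y-h(\mathbf x)_y\le g(\xi,y)$ for $y\in\{1,2\}$, and $\sum_ttg\le0$. Lemma 3 yields
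$$\mathcal R_u(h)-\mathcal R_u(h')\le2\delta_0+|\Delta(u)|,\qquad\mathbb E_u\Delta(u)^2\le16\cdot2^{-1/(6\sqrt\gamma)}.$$
Suppose $M\le1/(4\delta_0)$ satisfies Definition 1. An improvement of $1/M$ requires $|\Delta(u)|\ge1/(2M)$. Averaging over $u$ and the proposal, Chebyshev's inequality gives
$$1/M\le64M^2\,2^{-1/(6\sqrt\gamma)},$$
which proves the claim. ∎

### B.7 Proof of Theorem 4

For the upper bound, apply part 3 of Theorem 1 with $\rho\equiv1$ and $\varepsilon=1/8$. The cost is $O(KB^2)$. Since $\Lambda=O(\ln(K/\gamma))$, we have $\ln(1/\lambda)=\Omega\big(\ln(2+K/\ln(K/\gamma))\big)$. Substituting into $B$ gives the stated bound.

For the lower bound, suppose $M$ satisfies Definition 1 for a symmetric scheme. Choose $z^*$ as in Theorem 2 with $\iota=1/(2M)$. Under every $\mathcal D_u$, the constant predictor $z^*$ has error above $1-2/K\ge1/3$. Its proposal must therefore improve the risk by $1/M$ with probability at least $1/M$.

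The proposal is independent of $u$. Part 1 of Theorem 2 and Chebyshev's inequality give $1/M\le4M^2\kappa^2$. Thus
$$M\ge(2\kappa)^{-2/3}=\tfrac14\,\gamma^{-\ln(1/\gamma)/(336\ln K)}.\qquad∎$$
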